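# Approximate Convex Calibration via Statistical Queries: Application to Structured Output Learning with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are commonly trained by minimizing a convex surrogate over $D$ real scores and decoding the result. We determine, up to a polynomial, how large $D$ must be for this procedure to come within $\varepsilon$ of the Bayes risk on every distribution. For every $[0,1]$-valued loss on finite sets, this dimension is equivalent to the deterministic statistical query complexity of finding a near-optimal prediction. It is also equivalent to the size of a local moment certificate, a quantity previously used only for lower bounds. The equivalences give up an arbitrary $\delta>0$ in accuracy and are polynomial in the quantities compared, in $1/\delta$ and in the logarithm of the number of labelings. The main construction turns any query algorithm into a jointly convex chain of least-squares terms, with an excess risk constant that is exponential in the number of queries.

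We apply this to partial abstention on $d$ binary labels, with losses that ask whether all asserted labels are right. At a small constant accuracy, least-squares surrogates can require dimension $2^{\Omega(\sqrt d)}$, while convex surrogates of dimension $2^{O(d^{1/3}\log d)}$ always exist. With a budget of $d/2$ abstentions, no approximately calibrated convex surrogate has dimension polynomial in $d$ and $1/\varepsilon$.

## 1. Introduction

A structured predictor becomes more reliable when it may leave the doubtful parts of its output unspecified. Garcia et al. (2018) formalized this as Structured Output Learning with Abstention (SOLA). Following Ciliberto et al. (2016), they write the loss as an inner product, regress an embedding of the labels, and solve a pre-image problem. Their hierarchical loss is a sum of local terms, so the embedding has few coordinates although there are exponentially many labelings. But the most direct notion of reliability, that nothing asserted should be false, is not such a sum. This raises two questions. Which losses can be reduced to a convex problem with few scores? And when such a reduction exists, can it always be a least-squares one?

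The first question is that of the *convex calibration dimension* (Ramaswamy & Agarwal, 2016). Its general upper bound is the affine dimension of the loss matrix, which least squares attains (see also Nowak-Vila et al., 2019). Its general lower bound rests on the fact that a minimizer remains optimal on an affine set of distributions of small codimension (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021). The two bounds nearly meet for some losses, as Zhang (2026) showed for the Jaccard measure. With abstention the upper bound can be exponentially loose (Ramaswamy et al., 2018; Finocchiaro et al., 2022). We know of no general result that builds a surrogate whenever the lower bound is small.

We prove such a result for approximate calibration, up to polynomial factors. The link is the statistical query model (Kearns, 1998). Feldman et al. (2017) showed that statistical queries can solve stochastic convex programs. We show conversely that a single convex surrogate can carry out any deterministic statistical query algorithm. Simulations of this kind were known for gradient descent on non-convex models (Abbe et al., 2021). Our surrogate is a pipeline of least-squares problems in which each target depends on the earlier scores. We also show that this dependence can save an exponential factor, which answers the second question negatively.

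Section 2 sets up the problem. Section 3 states the characterization and describes the surrogate. Section 4 treats partial abstention, and Section 5 concludes. The proofs are in the supplementary material that follows the references.

## 2. Surrogates for Structured Output Labeling with Abstention

Let $\mathcal Y$ be a finite set of at least two labelings, $\mathcal Z$ a finite set of predictions, and $\Delta:\mathcal Z\times\mathcal Y\to[0,1]$ a loss. In SOLA, $\mathcal Y\subseteq\{0,1\}^d$ and $\mathcal Z\subseteq\{0,1,a\}^d$, where $a$ denotes abstention. We put $\ell=\lceil\log_2|\mathcal Y|\rceil$.

For a distribution $p$ on $\mathcal Y$, write $p(f)=\mathbb E_{y\sim p}f(y)$ and $\Delta(z,p)=\mathbb E_{y\sim p}\Delta(z,y)$. The *regret* of $z$ is $\Delta(z,p)-\min_{z'}\Delta(z',p)$. We call $z$ *$\varepsilon$-optimal for $p$* if its regret is at most $\varepsilon$.

### 2.1 Approximate calibration

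**Definition 1.** A *convex surrogate of dimension $D$* is a function $S:U\times\mathcal Y\to[0,\infty)$, convex in its first argument, on a convex set $U\subseteq\mathbb R^D$. Write $S(u,p)=\mathbb E_{y\sim p}S(u,y)$. The surrogate is *$\varepsilon$-calibrated* if there is a decoder $\mathrm{dec}:U\to\mathcal Z$ such that, for every $p$,

$$\inf\{S(u,p):\ \mathrm{dec}(u)\text{ is not }\varepsilon\text{-optimal for }p\}\;>\;\inf_{u\in U}S(u,p).$$

The least such $D$ is $\mathrm{cvx}_\varepsilon(\Delta)$. The least such $D$ among surrogates $\|u-\psi(y)\|^2$ on $\mathbb R^D$, with arbitrary $\psi$ and decoder, is $\mathrm{lsq}_\varepsilon(\Delta)$.

Thus $\mathrm{cvx}_0$ is the convex calibration dimension. Positive $\varepsilon$ expresses consistency up to a fixed level, as studied by Osokin et al. (2017) and Struminsky et al. (2018).

### 2.2 Certificates and query trees

**Definition 2.** Let $\nu$ be a distribution of full support. An *$\varepsilon$-certificate of size $m$ at $\nu$* is a map $\varphi:\mathcal Y\to\mathbb R^m$ together with a prediction $z_\nu$ that is $\varepsilon$-optimal for every $q$ satisfying $q(\varphi)=\nu(\varphi)$. We write $\mathrm{cert}_\varepsilon(\Delta)$ for the least $m$ such that every $\nu$ of full support has one.

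This is the approximate form of the known lower bound. The map $\varphi$ may depend on $\nu$ in an arbitrary way, and no bound on its values is imposed.

**Definition 3.** Let $Q\ge1$ and $\tau\in(0,1]$. A *$(Q,\tau)$-tree* assigns a query $f_w:\mathcal Y\to[-1,1]$ to each sign sequence $w$ of length less than $Q$, and a prediction $z_w$ to each $w\in\{\pm1\}^Q$. A leaf $w$ is *consistent* with $p$ if

$$w_t\,p(f_{w_{<t}})\ge-\tau\qquad(t=1,\dots,Q).$$

The tree is *$\varepsilon$-accurate* if $z_w$ is $\varepsilon$-optimal for $p$ whenever $w$ is consistent with $p$. We write $\mathrm{sq}_\varepsilon(\Delta)$ for the least $Q$, possibly infinite, for which an $\varepsilon$-accurate $(Q,1/Q)$-tree exists.

A tree is a deterministic algorithm that asks for signs of expectations and may receive either answer within $\tau$ of zero. By binary search, it is polynomially equivalent to the usual model with numerical answers. Shorter branches can be padded with zero queries. Running time is not counted.

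## 3. Dimension Guarantee for General Structured Losses

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\Delta$ be any $[0,1]$-valued loss on finite sets, let $\varepsilon\in[0,1]$ and $\delta\in(0,1]$, and put $m=1+\mathrm{cert}_\varepsilon(\Delta)$. Then:*

1. $\mathrm{cert}_\varepsilon(\Delta)\le\mathrm{cvx}_\varepsilon(\Delta)$;
2. $\mathrm{sq}_{\varepsilon+\delta}(\Delta)\le C\,\ell\,m^5/\delta^4$;
3. $\mathrm{cvx}_\varepsilon(\Delta)\le C\,\ell\;\mathrm{sq}_\varepsilon(\Delta)^6$;
4. $\mathrm{cvx}_{\varepsilon+\delta}(\Delta)\le C\,\ell^5m^{24}/\delta^{20}$.

Consider a family of losses with $\ell$ polynomial in $d$. If one of $\mathrm{cvx}_\varepsilon$, $\mathrm{cert}_\varepsilon$ and $\mathrm{sq}_\varepsilon$ is bounded by a polynomial in $d$ and $1/\varepsilon$, then all three are. In this sense the known local obstruction to low-dimensional surrogates is the only obstruction.

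Part 1 adapts the argument of Ramaswamy & Agarwal (2016). Part 2 first makes an exact certificate robust, and then uses multiplicative weights as in Feldman (2017). The main new step is Part 3, which we now describe.

### 3.1 Chained least squares

Fix a $(Q,\tau)$-tree and set

$$\gamma=\frac{\tau}{8Q},\qquad\lambda=\frac{\gamma^2}{216\,Q}.$$

Let $\chi(s)$ equal $0$ for $s\le0$, $6s^5-15s^4+10s^3$ on $[0,1]$, and $1$ for $s\ge1$. Given thresholds $\theta\in[-\tau,\tau]^Q$, define for $u\in[-1,1]^Q$

$$F_t(u,y)=\sum_{w\in\{\pm1\}^{t-1}}f_w(y)\prod_{i<t}\chi\!\left(\frac{w_i(u_i-\theta_i)}{\gamma}\right),$$

$$S_\theta(u,y)=\sum_{t=1}^Q\lambda^t\,\bigl(u_t-F_t(u,y)\bigr)^2. \tag{1}$$

The score $u_t$ regresses the query selected by the earlier scores. At most one term of $F_t$ is nonzero, so evaluating (1) takes one run of the tree. The weights decrease fast enough for the curvature of each term to absorb the non-convexity of the later ones.

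A chain breaks when a score lands close to its threshold. We therefore use $K$ copies with different thresholds:

$$S(u,y)=\sum_{k=1}^K S_{\theta^k}(u^k,y),\qquad u=(u^1,\dots,u^K)\in U=[-1,1]^{QK}. \tag{2}$$

Call copy $k$ *readable* if $|u^k_t-\theta^k_t|\ge3\gamma/2$ for all $t$. The decoder takes the first readable copy and returns $z_w$, where $w_t=\operatorname{sign}(u^k_t-\theta^k_t)$. If no copy is readable, it returns a fixed prediction.

### 3.2 Learning guarantee

For a distribution on $\mathcal X\times\mathcal Y$, let $\mathcal R$ and $\mathcal L$ be the risks for $\Delta$ and $S$. Let $\mathcal R^*$ and $\mathcal L^*$ be the corresponding Bayes risks.

**Theorem 2.** *For every $\varepsilon$-accurate $(Q,\tau)$-tree there are $K=O(\ell Q^3/\tau^2)$ threshold vectors for which the following holds. The surrogate (2) is $C^2$ and strongly convex in $u$ for each $y$. For every distribution and every measurable $g:\mathcal X\to U$,*

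$$\mathcal R(\mathrm{dec}\circ g)-\mathcal R^*\le\varepsilon+\frac{16}{\gamma^2\lambda^Q}\,\bigl(\mathcal L(g)-\mathcal L^*\bigr). \tag{3}$$

*In particular, $S$ is $\varepsilon$-calibrated and has dimension $O(\ell Q^4/\tau^2)$.*

The constant in (3) is $(2Q/\tau)^{O(Q)}$. The theorem therefore controls dimension and consistency, but does not give a polynomial learning rate.

Random thresholds are borrowed from replicable statistical queries (Impagliazzo et al., 2022), and we fix them by a union bound in the manner of Adleman (1978). Eliciting one statistic conditionally on another also underlies the lexicographic scores of Fissler & Hoga (2024).

Query algorithms are easy to combine, so Theorem 1 gives closure properties of convex surrogates.

**Corollary 1.** *Let $\mathcal Z=\mathcal Z_1\cup\mathcal Z_2$, and suppose that the restriction of $\Delta$ to each $\mathcal Z_i$ has an $\varepsilon$-calibrated convex surrogate of dimension at most $D$. Then $\mathrm{cvx}_{\varepsilon+\delta}(\Delta)$ is at most a fixed polynomial in $D$, $\ell$ and $1/\delta$.*

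Taking $|\mathcal Z_2|=1$ shows that the option of rejecting the whole output costs at most a polynomial. Partial abstention behaves differently.

## 4. Surrogates for All-or-Nothing Losses with Abstention

For $z\in\{0,1,a\}^d$, let $|z|_a$ be the number of abstentions. Let $\mathrm{err}(z,y)$ be $1$ if $z_i\notin\{a,y_i\}$ for some $i$, and $0$ otherwise.

**Definition 4.** An *all-or-nothing loss* on sets $\mathcal Y\subseteq\{0,1\}^d$ and $\mathcal Z\subseteq\{0,1,a\}^d$ equals $c_0(z)$ when $\mathrm{err}(z,y)=0$ and $c_1(z)$ otherwise, where $0\le c_0(z)\le c_1(z)\le1$.

The sets and costs are arbitrary, so the hierarchy and exclusion constraints of SOLA are allowed. We single out two cases with $\mathcal Y=\{0,1\}^d$.

**Linear cost.** All predictions are allowed, and $\Delta_{\rm lin}(z,y)=\frac12\mathrm{err}(z,y)+\frac{|z|_a}{8d}$.

**Budget.** Only predictions with $|z|_a\le d/2$ are allowed, and $\Delta_{\rm bud}=\mathrm{err}$.

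Without abstention, $\mathrm{err}$ is the 0–1 loss. Embedding the labelings as nearly orthogonal unit vectors then gives the standard bound $\mathrm{lsq}_\varepsilon=O(d/\varepsilon^2)$.

**Theorem 3.**

1. *For each fixed $\varepsilon\in(0,1]$, every all-or-nothing loss satisfies*
$$\mathrm{cvx}_\varepsilon\le2^{O(d^{1/3}\log d)},\qquad\mathrm{lsq}_\varepsilon\le2^{O(\sqrt d\log d)}.$$
2. *As $d\to\infty$ along multiples of $6$, both $\Delta_{\rm lin}$ and $\Delta_{\rm bud}$ satisfy $\mathrm{lsq}_{1/100}\ge2^{\Omega(\sqrt d)}$.*
3. $\mathrm{cvx}_0(\Delta_{\rm lin})\le2d$.
4. *Fix an integer $k\ge1$ and let $\varepsilon=2^{-k-2}$. As $d\to\infty$ along multiples of $2k$, $\mathrm{cvx}_\varepsilon(\Delta_{\rm bud})=\Omega(d^{k/5})$.*

Thus least squares is superpolynomially wasteful for both losses, whatever embedding and pre-image rule are used. Parts 3 and 4 show that pricing abstentions and budgeting them lead to different complexities.

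The convex bound in Part 1 comes from Theorem 1. Its certificates adapt the heavy-coordinate idea of Diakonikolas et al. (2025). Part 2 uses the pattern matrix method (Sherstov, 2011). Part 3 uses the Lovász extension, in the spirit of Finocchiaro et al. (2022).

## 5. Conclusion

For bounded losses on finite sets, the dimension of approximately calibrated convex surrogates is characterized by statistical query complexity, up to polynomials and a small loss in accuracy. Least squares with a fixed embedding does not always reach this dimension, but chained least squares does.

Exact calibration is not characterized here, and we have not optimized the exponents. We do not know whether the exponential constant in (3) can be avoided. The tree built from certificates need not run in polynomial time. For the budget loss, a gap remains between Parts 1 and 4 of Theorem 3.

## References

Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

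Adleman, L. Two theorems on random polynomial time. *FOCS*, 1978.

Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

Ciliberto, C., Rosasco, L., and Rudi, A. A consistent regularization approach for structured prediction. *NIPS*, 2016.

Diakonikolas, I., Kane, D., and Ren, L. Faster algorithms for agnostically learning disjunctions and their implications. *COLT*, 2025.

Feldman, V. A general characterization of the statistical query complexity. *COLT*, 2017.

Feldman, V., Guzmán, C., and Vempala, S. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

Finocchiaro, J., Frongillo, R., and Waggoner, B. Unifying lower bounds on prediction dimension of convex surrogates. *NeurIPS*, 2021.

Finocchiaro, J., Frongillo, R., and Nueve, E. The structured abstain problem and the Lovász hinge. arXiv:2203.08645, 2022.

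Fissler, T. and Hoga, Y. Backtesting systemic risk forecasts using multi-objective elicitability. *Journal of Business & Economic Statistics*, 2024.

Garcia, A., Essid, S., Clavel, C., and d'Alché-Buc, F. Structured output learning with abstention: Application to accurate opinion prediction. *ICML*, 2018.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. *STOC*, 2022.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

Nowak-Vila, A., Bach, F., and Rudi, A. Sharp analysis of learning with discrete losses. *AISTATS*, 2019.

Osokin, A., Bach, F., and Lacoste-Julien, S. On structured prediction theory with calibrated convex surrogate losses. *NIPS*, 2017.

Ramaswamy, H. G. and Agarwal, S. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

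Ramaswamy, H. G., Tewari, A., and Agarwal, S. Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics*, 2018.

Sherstov, A. The pattern matrix method. *SIAM Journal on Computing*, 2011.

Struminsky, K., Lacoste-Julien, S., and Osokin, A. Quantifying learning guarantees for convex but inconsistent surrogates. arXiv:1810.11544, 2018.

Zhang, M. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

---

# Supplementary Material

## A. Proof of Theorem 2

### A.1 Choice of the thresholds

The *run* of $p$ with thresholds $\theta$ is the leaf defined recursively by $w_t=\operatorname{sign}(p(f_{w_{<t}})-\theta_t)$, with $\operatorname{sign}0=1$. Its *margin* is $\min_t|p(f_{w_{<t}})-\theta_t|$.

**Lemma 1.** *There are $K=O(\ell Q^3/\tau^2)$ vectors $\theta^k\in[-\tau,\tau]^Q$ such that every $p$ has a run of margin at least $3\gamma$ with one of them.*

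*Proof.* Let $n=\lceil2(Q+1)/\gamma^2\rceil$. Let $\mathcal N$ be the set of empirical distributions of $n$ labelings, so that $|\mathcal N|\le2^{\ell n}$.

The tree has fewer than $2^Q$ queries. By Hoeffding's inequality, a sample of size $n$ from $p$ misestimates one of them by more than $\gamma$ with probability less than $2^{Q+1}e^{-n\gamma^2/2}<1$. So every $p$ is within $\gamma$ of some $\hat p\in\mathcal N$ on all queries.

Fix $\hat p\in\mathcal N$ and draw $\theta$ uniformly. The query reached at step $t$ depends only on $\theta_{<t}$. Hence $\theta_t$ falls within $4\gamma$ of its expectation with probability at most $4\gamma/\tau$. The margin is therefore less than $4\gamma$ with probability at most $4\gamma Q/\tau=1/2$.

Draw $K=\ell n+1$ independent vectors. By a union bound, with positive probability every $\hat p\in\mathcal N$ has a run of margin at least $4\gamma$. A distribution within $\gamma$ of $\hat p$ on all queries follows the same run, with margin at least $3\gamma$. ∎

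We use these thresholds in (2).

### A.2 Convexity

Put $\Lambda=3\sqrt Q/\gamma$, so that $\lambda=1/(24\Lambda^2)\le1/2$. The function $\chi$ is $C^2$, with $0\le\chi\le1$, $|\chi'|\le2$ and $|\chi''|\le6$.

On each orthant centered at $\theta$, only one term of $F_t$ can be nonzero. So its first partial derivatives are bounded by $2/\gamma$ and its second ones by $6/\gamma^2$. These bounds extend to the boundaries of the orthants by continuity. Hence

$$|F_t|\le1,\qquad\|\nabla F_t\|\le\Lambda,\qquad\|\nabla^2F_t\|_{\rm op}\le\Lambda^2 .$$

Moreover, $F_t$ depends only on $u_{<t}$. The Hessian of $(u_t-F_t)^2$, evaluated in a direction $\xi$, is

$$2(\xi_t-\nabla F_t\cdot\xi)^2-2(u_t-F_t)\,\xi^\top\nabla^2F_t\,\xi\;\ge\;\xi_t^2-6\Lambda^2\sum_{i<t}\xi_i^2 .$$

Here we used $2(s-b)^2\ge s^2-2b^2$ and $|u_t-F_t|\le2$. Since $\sum_{t>i}\lambda^t\le2\lambda^{i+1}$, summing with the weights gives

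$$\xi^\top\nabla^2S_\theta\,\xi\;\ge\;\sum_i\lambda^i(1-12\Lambda^2\lambda)\,\xi_i^2\;\ge\;\tfrac12\lambda^Q\|\xi\|^2. \tag{4}$$

The copies use disjoint variables, so (4) also holds for $S$.

### A.3 The minimizer

Fix $p$, and let $v$ be the unique minimizer of $S(\cdot,p)$ on $U$. Consider one copy and drop its index. Let $\bar F_t=\mathbb E_{y\sim p}F_t(v,y)\in[-1,1]$.

The derivative of $S_\theta(\cdot,p)$ with respect to $u_t$ at $v$ is $2\lambda^t(v_t-\bar F_t)$ plus the contribution of the later terms. That contribution has absolute value at most $4\Lambda\sum_{s>t}\lambda^s\le8\Lambda\lambda^{t+1}$. Moving $v_t$ toward $\bar F_t$ stays inside the cube and cannot decrease the objective. Therefore

$$|v_t-\bar F_t|\le4\Lambda\lambda\le\gamma. \tag{5}$$

Also, by the definition of $F_t$,

$$w_i(v_i-\theta_i)\ge\gamma\ \text{ for all }i<t\quad\Longrightarrow\quad\bar F_t=p(f_{w_{<t}}). \tag{6}$$

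### A.4 Decoding

Suppose that $\|u-v\|_\infty\le\gamma/2$.

*Some copy is readable.* Take a copy in which the run $w$ of $p$ has margin at least $3\gamma$. Induction on $t$, using (5) and (6), gives $w_t(v_t-\theta_t)\ge2\gamma$ for all $t$. Hence $w_t(u_t-\theta_t)\ge3\gamma/2$.

*Every readable copy gives a consistent leaf.* Let $w$ be the sign sequence of a readable copy. Then $w_t(v_t-\theta_t)\ge\gamma$ for all $t$. By (5) and (6),

$$w_t\,p(f_{w_{<t}})\ge w_tv_t-\gamma\ge w_t\theta_t\ge-\tau .$$

It follows that $\mathrm{dec}(u)$ is $\varepsilon$-optimal for $p$.

If instead $\|u-v\|_\infty>\gamma/2$, then (4) and the optimality of $v$ give

$$S(u,p)-S(v,p)\ge\tfrac14\lambda^Q\|u-v\|^2\ge\lambda^Q\gamma^2/16 .$$

Regrets are at most $1$. So in both cases the regret of $\mathrm{dec}(u)$ is at most

$$\varepsilon+16\gamma^{-2}\lambda^{-Q}\bigl(S(u,p)-S(v,p)\bigr).$$

Applying this to the conditional distribution at each $x$ and integrating gives (3). We have also shown that a decoded prediction fails to be $\varepsilon$-optimal only if the excess surrogate loss is at least $\lambda^Q\gamma^2/16$. This proves $\varepsilon$-calibration. ∎

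## B. Proof of Theorem 1

### B.1 From surrogates to certificates

Let $S$ be $\varepsilon$-calibrated of dimension $D$, and let $\nu$ have full support. After passing to the affine hull, we may assume that $U$ has nonempty interior. Choose increasing nonempty compact convex sets $U_n$ whose union is $\operatorname{int}U$. By convexity, $\inf_{U_n}S(\cdot,q)$ decreases to $\inf_US(\cdot,q)$ for every $q$.

Let $u_n$ minimize $S(\cdot,\nu)$ over $U_n$. The optimality condition and the sum rule give subgradients $g_n(y)\in\partial S(\cdot,y)(u_n)$ such that

$$\langle\nu(g_n),u-u_n\rangle\ge0\qquad(u\in U_n).$$

Hence $u_n$ also minimizes $S(\cdot,q)$ over $U_n$ whenever $q(g_n)=\nu(g_n)$.

Let $H\subset\mathbb R^{\mathcal Y}$ be the hyperplane of vectors with sum zero. Let $\Pi_n$ be the orthogonal projection onto $\{h\in H:\sum_yh(y)g_n(y)=0\}$. Pass to a subsequence along which $\mathrm{dec}(u_n)$ is a constant $z_\nu$ and $\Pi_n$ converges to a projection $\Pi$. The range of $\Pi$ has codimension at most $D$ in $H$. It therefore equals $\{h\in H:\sum_yh(y)\varphi(y)=0\}$ for some $\varphi:\mathcal Y\to\mathbb R^D$.

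Let $q$ have full support and satisfy $q(\varphi)=\nu(\varphi)$. Then $q_n=\nu+\Pi_n(q-\nu)$ tends to $q$. For large $n$, it is a distribution with $q_n(g_n)=\nu(g_n)$. Since $q_n(y)/q(y)\to1$ for every $y$ and $S\ge0$,

$$S(u_n,q)\le(1+o(1))\,S(u_n,q_n)=(1+o(1))\inf_{U_n}S(\cdot,q_n)\le(1+o(1))\inf_{U_n}S(\cdot,q).$$

So $(u_n)$ is a minimizing sequence for $q$, and calibration forces $z_\nu$ to be $\varepsilon$-optimal for $q$. If $q$ lacks full support, apply this to $(1-t)q+t\nu$ and let $t\to0$. This proves Part 1.

### B.2 Certificates can be made robust

**Lemma 2.** *Suppose that $\nu$ has an $\varepsilon$-certificate of size at most $m$ with prediction $z_\nu$, where $m\ge1$ and $\varepsilon\le1$. Let $\delta\in(0,1]$ and $\rho=\delta^2/(50m^2)$. Then there are $f_0,\dots,f_m:\mathcal Y\to[-1,1]$ such that $z_\nu$ is $(\varepsilon+\delta)$-optimal for every $p$ with $\max_j|p(f_j)-\nu(f_j)|\le\rho$.*

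*Proof.* Let $V$ be the span of the coordinates of $\varphi-\nu(\varphi)$, with the $L^1(\nu)$ norm. Fix $z$ and put $G=\Delta(z_\nu,\cdot)-\Delta(z,\cdot)$. Linear programming duality gives

$$\min_{v\in V}\max_y\,(G-v)(y)=\max\{q(G):q(\varphi)=\nu(\varphi)\}\le\varepsilon .$$

So $G\le\varepsilon+v$ pointwise for some $v\in V$. This implies $v\ge-2$. Since $\nu(v)=0$, we get $\|v\|_{L^1(\nu)}\le4$.

By Auerbach's lemma, $V$ has a basis of unit vectors $e_j$ in which each coordinate of a vector is bounded by its norm. Pad this basis with zeros to length $m$. Then $v=\sum_jc_je_j$ with $|c_j|\le4$. Define

$$M=6m/\delta,\qquad E=\Bigl\{y:\sum_j|e_j(y)|>M\Bigr\},\qquad f_0=1_E,\qquad f_j=e_j1_{E^c}/M .$$

These objects do not depend on $z$. Markov's inequality gives $\nu(E)\le m/M$, and $\nu(v1_{E^c})=-\nu(v1_E)\le2\nu(E)$. For $p$ as in the statement,

$$p(G)\le\varepsilon+p(E)+p(v1_{E^c})\le\varepsilon+\frac{3m}{M}+\rho+4mM\rho\le\varepsilon+\frac\delta2+\frac{25m^2\rho}{\delta}=\varepsilon+\delta .\qquad∎$$

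### B.3 From certificates to trees

Let $m=1+\mathrm{cert}_\varepsilon(\Delta)$, take $\rho$ from Lemma 2, and put $\tau=\rho/12$. The algorithm maintains a distribution $\nu$ of full support, initially uniform.

At each stage it takes $z_\nu$ and $f_0,\dots,f_m$ from Lemma 2. For each $g\in\{\pm f_0,\dots,\pm f_m\}$ it asks the query

$$\tfrac13\bigl(g-\nu(g)-3\rho/4\bigr),$$

whose values lie in $[-1,1]$. On a path consistent with $p$, the answer $-1$ implies $p(g)-\nu(g)\le\rho$, and the answer $+1$ implies $p(g)-\nu(g)\ge\rho/2$.

If all answers are $-1$, the algorithm outputs $z_\nu$, which is $(\varepsilon+\delta)$-optimal. Otherwise it takes the first $g$ answered $+1$ and replaces $\nu$ by $\nu'\propto\nu e^{\rho g/2}$. Hoeffding's lemma gives

$$\mathrm{KL}(p\|\nu')-\mathrm{KL}(p\|\nu)=\ln\nu(e^{\rho g/2})-\frac\rho2p(g)\le\frac{\rho^2}8-\frac\rho2\bigl(p(g)-\nu(g)\bigr)\le-\frac{\rho^2}8 .$$

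The initial divergence is at most $\ell$. So every consistent path produces an output within $\lfloor8\ell/\rho^2\rfloor+1$ stages. We cut all other paths there and label them arbitrarily. This gives an $(\varepsilon+\delta)$-accurate $(Q,\tau)$-tree with

$$Q=2(m+1)\bigl(\lfloor8\ell/\rho^2\rfloor+1\bigr)=O(\ell m^5/\delta^4),\qquad1/\tau=600m^2/\delta^2\le Q .$$

Lowering the tolerance preserves accuracy, so Part 2 follows. Part 3 is Theorem 2 with $\tau=1/Q$. Part 4 is Theorem 2 applied to the tree just built. ∎

### B.4 Proof of Corollary 1

Parts 1 and 2 of Theorem 1 give an $(\varepsilon+\delta/2)$-accurate tree for each restriction, with polynomial depth and inverse polynomial tolerance. Lower the tolerance to at most $\delta/2$ and run both trees, obtaining $z_1$ and $z_2$. Then ask the query $\Delta(z_1,\cdot)-\Delta(z_2,\cdot)$. Output $z_2$ on the answer $+1$ and $z_1$ otherwise. This tree is $(\varepsilon+\delta)$-accurate, and Theorem 2 applies. ∎

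## C. Proof of Theorem 3

There are $2d$ literals of the form "$y_i=b$". We identify a labeling $y$ with the set of the $d$ literals it satisfies, and a prediction with the set $A$ of literals it rules out. The prediction makes no error exactly on $O_A=\{y:y\cap A=\emptyset\}$.

### C.1 Part 1

We use a standard consequence of Chebyshev approximation. For $r\ge1$ and $\eta\in(0,1/2]$, there is a nonnegative polynomial $P_{r,\eta}$ of degree $O(\sqrt r\log(1/\eta))$ that equals $1$ at $0$ and is at most $\eta$ on $[1,r]$.

*Least squares.* The function $P_{d,\varepsilon/4}(|y\cap A|)$ is uniformly within $\varepsilon/4$ of $1_{O_A}$. Let $\psi(y)$ list the monomials in $y$ up to its degree. Each $\Delta(z,\cdot)$ is then within $\varepsilon/4$ of some $\langle b_z,\psi(\cdot)\rangle$. The decoder $\arg\min_z\langle b_z,u\rangle$ is $\varepsilon$-optimal in a neighborhood of $p(\psi)$. Counting monomials gives the bound.

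*Convex surrogates.* Fix $\nu$, and put $\beta=d^{-1/3}$ and $r=\lceil4d\beta/\varepsilon\rceil$. For a set $B$ of literals, let

$$L_B=\{l:\ \nu(y\in O_B\text{ and }l\in y)<\beta\}.$$

Given $A$, start from $B=\emptyset$ and add a literal of $A\setminus L_B$ as long as one exists. Each addition lowers $\nu(O_B)$ by at least $\beta$. So the process ends with $|B|\le1/\beta$ and $B\subseteq A\subseteq L_B$. By Markov's inequality,

$$\nu(y\in O_B,\ |y\cap L_B|>r)\le2d\beta/r\le\varepsilon/2 .$$

Define

$$G_A(y)=1_{O_B}(y)\Bigl(1_{\{|y\cap L_B|>r\}}+1_{\{|y\cap L_B|\le r\}}\,P_{r,\varepsilon/2}(|y\cap A|)\Bigr).$$

Then $G_A\ge1_{O_A}$ pointwise, and $\nu(G_A)\le\nu(O_A)+\varepsilon$. Counting the sets $B$ and the monomials shows that all the $G_A$ lie in one space of dimension at most

$$(2d+1)^{1/\beta}\bigl(1+(d+1)^{\deg P_{r,\varepsilon/2}}\bigr)=2^{O(d^{1/3}\log d)} .$$

Let $z_\nu$ be optimal for $\nu$. Let $\varphi$ consist of a basis of this space together with $\Delta(z_\nu,\cdot)$. If $q(\varphi)=\nu(\varphi)$, then $q(O_A)\le\nu(O_A)+\varepsilon$ for every $A$. Since $0\le c_1-c_0\le1$, every $z$ satisfies

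$$\Delta(z,q)\ge\Delta(z,\nu)-\varepsilon\ge\Delta(z_\nu,\nu)-\varepsilon=\Delta(z_\nu,q)-\varepsilon .$$

Thus $\mathrm{cert}_\varepsilon\le2^{O(d^{1/3}\log d)}$ for each fixed $\varepsilon$. Apply Part 4 of Theorem 1 with both parameters equal to $\varepsilon/2$.

### C.2 Part 2

We use the dual form of the approximate degree bound for AND (Nisan & Szegedy, 1994; Bogdanov et al., 2016):

> For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For every $n$, there are permutation-invariant distributions $\mu_0,\mu_1$ on $\{0,1\}^n$ with $\mu_1(1^n)\ge1-\eta$ and $\mu_0(1^n)\le\eta$ that agree on every set of fewer than $c_\eta\sqrt n$ coordinates.

Take $d=6n$, $\eta=1/200$ and $k=c_\eta\sqrt n$.

*The pairs of distributions.* Fix $2n$ labels to $0$ and arrange the others in $2n$ pairs. A key $s=(j,b)$ consists of $j\in\{1,2\}^{2n}$ and $b\in\{0,1\}^{2n}$. Given $\xi\in\{0,1\}^{2n}$, member $j_i$ of pair $i$ is a *signal* label, equal to $\xi_i\oplus b_i$. The other member is an independent fair coin.

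Let $p_s$ be the resulting distribution when $\xi\sim\mu_1\otimes\mu_0$, and $p_s'$ the one when $\xi\sim\mu_0\otimes\mu_1$. The signals thus form two groups of size $n$.

*No prediction suits both.* Under either distribution, consider the prediction that asserts the fixed labels and asserts $\xi_i=1$ on the group drawn from $\mu_1$. It abstains $3n$ times and errs with probability at most $\eta$. So the optimal risk is at most $\eta$ for $\Delta_{\rm bud}$ and at most $1/16+\eta/2$ for $\Delta_{\rm lin}$.

Now take any $z$, and average its risk over $p_s$ and $p_s'$. There are two cases.

- Suppose that $z$ asserts a coin, or asserts some $\xi_i=0$. Its average error probability is then at least $(1-\eta)/2$. Its average $\Delta_{\rm lin}$-risk is at least $(1-\eta)/4\ge1/12$.
- Otherwise, let $z$ assert fractions $t_1,t_2$ of the two groups, and put $t=t_1+t_2$. By permutation invariance, it errs with probability at least $(1-\eta)t_i$ when group $i$ is drawn from $\mu_0$. Its average error probability is therefore at least $(1-\eta)t/2$. Also $|z|_a\ge(4-t)n$. The budget forces $t\ge1$. For $\Delta_{\rm lin}$, the average risk is at least $(1-\eta)t/4+(4-t)/48\ge1/12$.

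So for both losses, every allowed $z$ has regret at least $1/48-1/400$ under $p_s$ or under $p_s'$.

*Bounded statistics rarely separate them.* Let $|f|\le1$, and view $f$ as a function of the $4n$ paired labels. For $T\subseteq[2n]$, let $T_j$ be the set of signal labels of the pairs in $T$. Fourier expansion gives

$$p_s(f)-p_s'(f)=\sum_{|T|\ge k}\alpha_T\,\hat f(T_j)\,(-1)^{\sum_{i\in T}b_i},$$

where $|\alpha_T|\le2$ and $\alpha_T$ does not depend on $s$. Averaging the square over $b$ removes the cross terms. A given set of at least $k$ labels has the form $T_j$ with probability at most $2^{-k}$ over $j$. Parseval's identity then gives

$$\mathbb E_s\bigl(p_s(f)-p_s'(f)\bigr)^2\le4\cdot2^{-k}. \tag{7}$$

*Exact matching.* Let $\psi:\mathcal Y\to\mathbb R^D$ define a $(1/100)$-calibrated least-squares surrogate, and put $\tilde\psi=(1,\psi)$. Among the vectors $\tilde\psi(y)$, choose a basis $\tilde\psi(y_1),\dots,\tilde\psi(y_{D'})$ of their span with maximal volume. Then $D'\le D+1$. By Cramer's rule, $\tilde\psi(y)=\sum_if_i(y)\tilde\psi(y_i)$ with $|f_i|\le1$.

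Put $c_i=p_s(f_i)-p_s'(f_i)$. By (7), some key satisfies $\sum_i|c_i|\le(D+1)2^{1-k/2}$. For this key, consider the two measures

$$p_s+\sum_ic_i^-\delta_{y_i}\qquad\text{and}\qquad p_s'+\sum_ic_i^+\delta_{y_i}.$$

They give the same integral to $\tilde\psi$. In particular they have the same mass $1+\zeta$, where $2\zeta=\sum_i|c_i|$. After normalization they have the same surrogate minimizer, so one prediction is $(1/100)$-optimal for both.

The normalized measures are within total variation $\zeta$ of $p_s$ and $p_s'$. That prediction therefore has regret at most $1/100+2\zeta$ under both $p_s$ and $p_s'$. Hence $2\zeta\ge1/48-1/400-1/100=1/120$, and $D+1\ge2^{k/2}/240$.

### C.3 Part 3

Extend the loss to all sets $A$ of literals by

$$\tilde\Delta(A,y)=\tfrac12\,1_{\{A\cap y\ne\emptyset\}}+\frac{d-|A|}{8d}.$$

If $A$ contains both literals of a label, its loss is always at least $3/8$. Total abstention costs $1/8$, so the optimal risk is unchanged. For $u\in[0,1]^{2d}$ define the nonnegative convex surrogate

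$$S(u,y)=\frac12\max_{l\in y}u_l+\frac{2d-\sum_lu_l}{8d}=\frac18+\int_0^1\tilde\Delta(\{l:u_l>t\},y)\,dt .$$

The excess surrogate loss of $u$ is the average regret of its level sets. There are at most $2d+1$ level sets. Decode to one that occurs for the longest range of $t$, replacing it by total abstention if it contains both literals of a label. The resulting regret is at most $2d+1$ times the excess surrogate loss. Since $\mathcal Z$ is finite, $S$ is $0$-calibrated.

### C.4 Part 4

Let $d=2kn$ with $n\ge3k$. Divide the labels into $k$ blocks, each made of $n$ pairs. Restrict $\mathcal Y$ to the labelings with exactly one $1$ in each block. This cannot increase $\mathrm{cvx}_\varepsilon$. Let $\nu$ be uniform on the restricted set.

A prediction with $n_j$ abstentions in block $j$ is compatible with at most $n_j+1$ positions of the $1$ in that block. The budget gives $\sum_jn_j\le kn$. By the AM–GM inequality, its probability of making no error under $\nu$ is at most

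$$\Bigl(\frac{n+1}{2n}\Bigr)^k\le1.4\cdot2^{-k}.$$

A key $s\in\{\pm1\}^{kn}$ gives opposite signs to the two labels of each pair. Let $h_s(y)$ be the product of the signs of the $k$ labels equal to $1$. Then $q_s=(1+h_s)\nu$ is a distribution. The prediction that abstains on the positive labels and asserts $0$ elsewhere respects the budget. It makes no error with probability $2\cdot2^{-k}$ under $q_s$.

For $|f|\le1$, the difference $q_s(f)-\nu(f)=\nu(fh_s)$ is a sum of $n^k$ distinct monomials in $s$, with coefficients bounded by $n^{-k}$. Therefore

$$\mathbb E_s\bigl(q_s(f)-\nu(f)\bigr)^2\le n^{-k}.$$

Let $m=1+\mathrm{cvx}_\varepsilon(\Delta_{\rm bud})$. By Part 1 of Theorem 1, Lemma 2 applies at $\nu$ with $\delta=\varepsilon=2^{-k-2}$ and $\rho=\varepsilon^2/(50m^2)$.

Suppose that $(m+2)n^{-k}\le\rho^2$. Then some $q_s$ is within $\rho$ of $\nu$ on $f_0,\dots,f_m$ and on $\Delta_{\rm bud}(z_\nu,\cdot)$. Lemma 2 bounds the regret of $z_\nu$ under $q_s$ by $0.5\cdot2^{-k}$. The probabilities computed above show that this regret is at least $0.6\cdot2^{-k}-\rho>0.5\cdot2^{-k}$, a contradiction.

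Hence $2500\,m^4(m+2)>\varepsilon^4n^k$, which gives $m=\Omega(d^{k/5})$ for fixed $k$. ∎
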